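# Principal minors of odd order and the existence of nondegenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which property of a skew-symmetric matrix is responsible for the Goldman–Tucker theorem on nondegenerate (strictly complementary) solutions. We show that a variational inequality problem on a compact box, defined by a real analytic function, has a nondegenerate solution if the Jacobian has no positive principal minor of odd order. The minors of odd order vanish identically if and only if such a solution exists for every compact box, every constant term, and every choice of signs of the components. The existence result comes from a parity theorem for the zeros of a componentwise minimum of analytic functions. This theorem also yields Norde's theorem on quasi-strict equilibria and Richardson's theorem on kernels. Finally, we determine the matrices for which every solvable affine problem on a box, bounded or not, has a nondegenerate solution. They are the column sufficient matrices whose principal minors of odd order vanish.

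**Key Words.** *Nondegenerate solution, g-nondegenerate zero, Goldman–Tucker theorem, principal minor, degree, quasi-strict equilibrium.*

**AMS subject classifications.** 90C33, 15A15, 55M25, 91A10

## 1 Introduction

Nondegenerate solutions are important in the study of error bounds, stability, and algorithms for complementarity problems. For generic data every solution is nondegenerate. For given data, existence is a delicate matter, since a limit of nondegenerate solutions of perturbed problems may be degenerate.

The classical existence result is that of Goldman and Tucker [6]: if $M$ is skew-symmetric and the linear complementarity problem LCP$(M,q)$ is solvable, then some solution satisfies $x+Mx+q>0$. Ferris and Pang [5] extended it to affine variational inequalities with a positive semidefinite matrix, and Sznajder and Gowda [14] to those with a copositive matrix. In both extensions, the quadratic form is required to vanish on a suitable part of the feasible set. A result of an apparently different nature is due to Norde [11]: every bimatrix game has a nondegenerate, or *quasi-strict*, equilibrium. Hansen and Nie [7] recently gave a simplicial proof of this fact. They also showed that for three players, where such equilibria may fail to exist, deciding existence is $\exists\mathbb R$-complete.

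Sznajder and Gowda [14] write complementarity problems as equations $g\circ h=0$, with $h$ smooth and $g$ a componentwise minimum. They identify nondegeneracy of a solution $x$ with differentiability of $g$ at $h(x)$. This point of view suggests a question in which neither quadratic forms nor players appear:

*What condition on the Jacobians of the smooth pieces of $g\circ h$ forces the existence of a nondegenerate solution, and is that condition necessary?*

We show in this article that the answer is a matter of parity. Suppose that $h$ is analytic, and that $g\circ h$ has nonzero degree on a bounded open set containing no nondegenerate solution. Theorem 1 then produces two pieces that meet at a zero, differ in an **odd** number of rows, and have Jacobian determinants taking the sign of the degree near that zero. This leads to the following results.

(a) An analytic variational inequality problem on a compact box has a nondegenerate solution if no principal minor of odd order of its Jacobian is positive on the box (Corollary 1). Nothing is assumed about the minors of even order. There is a version for polytopes (Theorem 4).

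(b) For an analytic $\phi$, the principal minors of odd order of $\phi'$ vanish identically if and only if $D\phi+q$ has a nondegenerate solution on every compact box, for every $q$ and every signature matrix $D$. If $\phi'$ is everywhere a $\mathbf P_0$-matrix, it suffices to consider $D=I$ (Theorem 5).

(c) A matrix satisfies the conclusion of the Goldman–Tucker theorem on all boxes, bounded or not, if and only if it is column sufficient and its principal minors of odd order vanish (Theorem 6).

Thus the theorems of Goldman–Tucker and Norde, as well as Richardson's theorem on kernels of digraphs [12], hold for a common reason. Unlike the earlier existence results, (a) needs no copositivity, no division of the variables between two players, and no linearity. It does not contain the results of [5] and [14], which allow unbounded sets under hypotheses depending on $q$.

Section 3 contains the parity theorem, and Sections 4 and 5 its applications. In Sections 6 and 7, we prove (b) and (c).

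## 2 Preliminaries

We write $x\wedge y$ and $x*y$ for the componentwise minimum and product. For an index set $\alpha$ with complement $\bar\alpha$, $M_{\alpha\alpha}$ denotes a principal submatrix, and $A_\alpha$ consists of the rows of $A$ indexed by $\alpha$. An *odd minor* is a principal minor of odd order. A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$. A matrix $M$ is a $\mathbf P_0$*-matrix* if its principal minors are nonnegative. It is *column sufficient* if $x*Mx\le0$ implies $x*Mx=0$; see [4]. "Analytic" means real analytic.

For a polyhedral set $\mathcal K$, the problem VI$(\phi,\mathcal K)$ is to find $x\in\mathcal K$ with $-\phi(x)$ in the normal cone $\mathcal N_{\mathcal K}(x)$. The solution is *nondegenerate* [5] if $-\phi(x)\in\operatorname{ri}\mathcal N_{\mathcal K}(x)$. When $\phi(x)=Mx+q$, we write AVI$(M,q,\mathcal K)$.

A *box* is a product of nonempty closed intervals $\mathcal K_i$. A point $x$ of a box is a nondegenerate solution exactly when, for each $\mathcal K_i$ that is not a single point, $\phi_i(x)$ is positive, zero, or negative according as $x_i$ is the left endpoint, an interior point, or the right endpoint of $\mathcal K_i$.

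We use the homotopy, nearness, excision, and additivity properties of the Brouwer degree, and the following standard facts [8].

- If a $C^1$ function has nonzero degree on an open set, then its Jacobian determinant has the sign of the degree somewhere in that set.
- A continuous one-to-one function has degree $\pm1$ at each value that it takes in the open set.
- Multiplying a function by a nonsingular matrix $Q$ multiplies the degree, at the corresponding value, by $\operatorname{sgn}\det Q$.

A *triangulation* of a compact set $X\subset\mathbb R^n$ is a homeomorphism of a finite simplicial complex onto $X$. We identify simplices with their images, and "simplex" means open simplex. On the closure of a simplex $S$ with ordered vertices $p_0,\dots,p_m$ and barycentric coordinates $\lambda_0,\dots,\lambda_m$, we use the coordinates

$$t_j:=\lambda_j+\dots+\lambda_m,\qquad 1=t_0\ge t_1\ge\dots\ge t_m\ge0,$$

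and put $t:=(t_1,\dots,t_m)$. By invariance of domain, $m\le n$, and $S$ is open in $\mathbb R^n$ when $m=n$. In that case $\deg(t,S,c)$ has the same value $\varepsilon_S\in\{1,-1\}$ for all $c\in t(S)$.

**Definition 1** *A finite family of continuous real functions on an open set $U\subseteq\mathbb R^n$ is tame if every compact subset of $U$ lies in the interior of a compact set $X\subset U$ that has a triangulation in which each function has constant sign ($+$, $0$, or $-$) on each simplex.*

The theorem of Łojasiewicz [10] says that finitely many bounded semianalytic subsets of $\mathbb R^n$ can be triangulated simultaneously. Taking $X$ to be a finite union of compact boxes, we see that *every finite family of analytic functions is tame*. The same is true of continuous semialgebraic functions ([1], Thm. 9.2.1). For affine functions, a polyhedral subdivision suffices.

## 3 Nondegenerate zeros and parity

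Let a finite set $E$ be partitioned into nonempty blocks $E_1,\dots,E_n$. Let $h=(h_e)_{e\in E}$ be a $C^1$ function on an open set $U\subseteq\mathbb R^n$, and put

$$f=g\circ h,\qquad g_i(y):=\min_{e\in E_i}y_e\quad(i=1,\dots,n).\tag{1}$$

A block with one element represents an ordinary equation. Following [14], a zero $x$ of $f$ is *$g$-nondegenerate* if $g$ is Fréchet differentiable at $h(x)$. By Proposition 2 of [14], this means that exactly one $h_e(x)$ vanishes in each block.

A *selection* is an element $\sigma$ of $E_1\times\dots\times E_n$. It defines the smooth piece $h_\sigma:=(h_{\sigma_1},\dots,h_{\sigma_n})$, and it is *active* at a zero $x$ if $h_\sigma(x)=0$.

To motivate the theorem, consider LCP$([1],(0))$, an example from [14]. Here $f(x)=x\wedge x$ has degree one, and its only zero is not $g$-nondegenerate. The two selections differ in one place, and both have positive derivative. The theorem says that, when the degree is nonzero, every failure of existence involves such a pair, with "one" replaced by "an odd number".

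**Theorem 1** *Let $f$ be given by (1), where $h$ is $C^1$ and tame. Let $\Omega$ be a bounded open set with $\overline\Omega\subset U$ such that $f\ne0$ on $\partial\Omega$ and $d:=\deg(f,\Omega,0)\neq0$. Suppose that $f$ has no $g$-nondegenerate zero in $\Omega$. Then there exist a zero $x^*\in\Omega$ and selections $\sigma,\tau$, active at $x^*$, such that*

*(i) the number of indexes $i$ with $\sigma_i\ne\tau_i$ is odd;*

*(ii) for each $\rho\in\{\sigma,\tau\}$, every neighborhood of $x^*$ contains a point $x$ with $h(x)>0$ and $d\cdot\det h_\rho'(x)>0$.*

Our proof consists in replacing $h$ by a simplicial function with the same signs and computing the degree simplex by simplex. Simplicial maps that record signs on a barycentric subdivision are also the basis of Hansen and Nie's argument for two players [7]. We begin with a proposition that takes us back from signs to Jacobians.

**Proposition 1** *Let $S$ be an $n$-simplex of a triangulation in $\mathbb R^n$, with ordered vertices $p_0,\dots,p_n$. Let $\psi=(\psi_1,\dots,\psi_n)$ be $C^1$ near $\overline S$, and suppose that $\operatorname{sgn}\psi_j=\operatorname{sgn}t_j$ on $\overline S$ for each $j$. Then every neighborhood of $p_0$ contains a point $x\in S$ with $\varepsilon_S\det\psi'(x)>0$.*

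**Proof.** Fix $\eta\in(0,1)$ and let $G:=\{x\in S:t_1<\eta\}$. At each point of $\partial G$ we have $t_1=\eta$, or $t_j=t_{j+1}$ for some $1\le j<n$, or $t_n=0$. For $s\in[0,1]$, put $\psi^s:=(1-s)\psi+st$, so that $\operatorname{sgn}\psi^s_j=\operatorname{sgn}t_j$.

By compactness, there is $c_1\in(0,\eta)$ such that $\psi_1^s>c_1$ for all $s$ wherever $t_1=\eta$. Suppose that $c_j>0$ has been chosen. On the compact set

$$\{(x,s)\in\overline G\times[0,1]:\ t_j(x)=t_{j+1}(x),\ \psi_j^s(x)=c_j\}$$

we have $t_{j+1}=t_j>0$, and hence $\psi^s_{j+1}>0$. Choose $c_{j+1}\in(0,c_j)$ below all values of $\psi^s_{j+1}$ on this set.

The resulting vector $c$ belongs to $t(G)$, and $\psi^s\ne c$ on $\partial G$ for all $s$. Therefore $\deg(\psi,G,c)=\deg(t,G,c)=\varepsilon_S$, and $\varepsilon_S\det\psi'>0$ somewhere in $G$. Since $G$ shrinks to $p_0$ as $\eta\downarrow0$, the result follows. ∎

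**Proof of Theorem 1.** Adding the constant function $1$ to a block changes neither the zeros of $f$ nor its values near them, and the new function is never active. So we may assume that each block has at least two elements.

*Step 1: a simplicial model.* Let $C$ be the compact set of zeros of $f$ in $\Omega$. Take a triangulated set $X$ as in Definition 1, with $C\subset\operatorname{int}X$. Subdivide barycentrically at least once, and often enough that every closed simplex meeting $C$ lies in $\Omega\cap\operatorname{int}X$.

The vertices of any simplex $S$ are now barycenters of an increasing chain of faces of the preceding triangulation. We order them $p_0,\dots,p_m$ accordingly. At a point of $\overline S$, the sign of $h_e$ equals its sign at the last vertex having a positive barycentric coordinate. By continuity, if $h_e(p_j)\ne0$, then $h_e$ has that same sign at all later vertices of $S$.

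Define a continuous function $k_e:X\to[-1,1]$ by putting $k_e(p):=\operatorname{sgn}h_e(p)$ at the vertices and interpolating linearly in barycentric coordinates. On $\overline S$, either $h_e\equiv k_e\equiv0$, or

$$k_e=\pm\,t_{\ell(e)},\qquad\text{where }\ \ell(e):=\min\{j:h_e(p_j)\neq0\}.\tag{2}$$

We call $\ell(e)$ the *level* of $e$ on $S$. In both cases, $\operatorname{sgn}k_e=\operatorname{sgn}h_e$ on $\overline S$. Let $\mu_i\le\nu_i$ denote the smallest and the second smallest of the numbers $k_e$, $e\in E_i$, counted with multiplicity.

Let $W$ be the union of the simplices having a vertex in $C$. It is open in $\mathbb R^n$, and $\overline W\subset\Omega$. Also $C\subset W$, since $f$ vanishes on the closure of any simplex that meets $C$. We claim that

$$x\in\overline W,\quad 0\le\mu_i(x)<1\ \text{ for all }i\quad\Longrightarrow\quad x\in W.\tag{3}$$

Indeed, let $p_0\in\overline W$ be the first vertex of the simplex containing $x$. If $h_e(p_0)\neq0$, then $k_e(x)=\operatorname{sgn}h_e(p_0)$ by (2). Hence no $h_e(p_0)$ is negative, and in each block some $h_e(p_0)$ is zero. Thus $p_0\in C$, which proves (3).

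The homotopy $g\circ((1-s)h+sk)$ has the zero set $C$ in $\overline W$ for all $s\in[0,1]$, and it joins $f$ to $\mu$. Next consider the homotopy with components $\mu_i-s(1-\nu_i)$. At a zero, $\mu_i\ge0$ because $\nu_i\le1$. Moreover $\mu_i<1$, since $\mu_i=1$ would give $\nu_i=1$ and then $\mu_i=0$. By (3), there is no zero on $\partial W$. We conclude that

$$\deg(F,W,0)=d,\qquad\text{where }\ F_i:=\mu_i+\nu_i-1.$$

*Step 2: choice of a simplex.* Take a vector $\gamma>0$ such that $1,\gamma_1,\dots,\gamma_n$ are linearly independent over the rationals, and so small that $\deg(F,W,\gamma)=d$. Suppose that $F(x)=\gamma$ at a point $x$ of an $m$-simplex $S\subset W$. Then $\mu_i(x)\ge\gamma_i>0$ for all $i$. So $h>0$ on $S$, and $k_e=t_{\ell(e)}$ on $\overline S$ for every $e$.

In each block $E_i$, fix two distinct elements $a_i,b_i$ having the two highest levels. On $\overline S$,

$$F_i=t_{\ell(a_i)}+t_{\ell(b_i)}-1,\qquad\text{that is,}\qquad F=Qt+r,\tag{4}$$

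where $Q$ is an integer $n\times m$ matrix and $r$ is an integer vector. If the rows of $Q$ were dependent, some nonzero rational vector $v$ would satisfy $v^tQ=0$. Then $\langle v,\gamma\rangle=\langle v,r\rangle$ would be rational, contrary to the choice of $\gamma$. Hence $m=n$ and $Q$ is nonsingular.

It follows that $d$ is the sum of the numbers $\varepsilon_S\operatorname{sgn}\det Q$ over the simplices $S\subset W$ containing a solution of $F=\gamma$. At least one of these simplices satisfies

$$d\,\varepsilon_S\det Q>0.\tag{5}$$

As there are finitely many simplices, a single $S$ serves for a sequence of such vectors $\gamma$ tending to zero. We fix this $S$. By compactness, $F(\bar x)=0$ for some $\bar x\in\overline S\subset\Omega$.

*Step 3: an odd cycle.* Let $u_1,\dots,u_n$ be the unit row vectors, and let $u_0:=0$. For a selection $\rho$, let $P_\rho$ be the matrix whose $i$th row is $u_{\ell(\rho_i)}$. By (4) and the multilinearity of the determinant, $\det Q=\sum\det P_\rho$, where the sum is over all $\rho$ with $\rho_i\in\{a_i,b_i\}$ for each $i$. By (5), one of these selections, say $\sigma$, satisfies

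$$d\,\varepsilon_S\det P_\sigma>0.\tag{6}$$

In particular, $P_\sigma$ is a permutation matrix.

Let $\sigma'_i$ be the element of $\{a_i,b_i\}$ other than $\sigma_i$. Whenever $\ell(\sigma_i')\ne0$, define $\pi(i)$ by $\ell(\sigma_{\pi(i)})=\ell(\sigma'_i)$. Let $R$ be the matrix with ones in the positions $(i,\pi(i))$ and zeros elsewhere. Then

$$Q=P_\sigma+P_{\sigma'}=(I+R)P_\sigma .$$

The cycles of the partial map $\pi$, including its fixed points, are pairwise disjoint. Hence

$$\det(I+R)=\prod_{\Gamma\text{ a cycle of }\pi}\bigl(1-(-1)^{|\Gamma|}\bigr).$$

Since $Q$ is nonsingular, every cycle has odd length.

Suppose that there is no cycle. Then $\det Q=\pm1$, so $t(\bar x)=-Q^{-1}r$ is an integer vector and every $k_e(\bar x)$ is $0$ or $1$. The equation $\mu_i(\bar x)+\nu_i(\bar x)=1$ now gives $\mu_i(\bar x)=0$ and $\nu_i(\bar x)=1$ for all $i$. Since $h$ and $k$ have the same signs, $\bar x$ is a $g$-nondegenerate zero of $f$ in $\Omega$, contrary to our assumption.

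So $\pi$ has a cycle $\Gamma$. Put $\tau_i:=\sigma'_i$ for $i\in\Gamma$, and $\tau_i:=\sigma_i$ otherwise. Then (i) holds. The matrix $P_\tau$ is obtained from $P_\sigma$ by permuting the rows in $\Gamma$ cyclically. This is an even permutation, so (6) holds for $\tau$ as well.

*Step 4: the Jacobians.* Let $x^*$ be the first vertex of $S$, and let $\rho\in\{\sigma,\tau\}$. All the levels $\ell(\rho_i)$ are positive, so $h_\rho(x^*)=0$. As $h(x^*)\ge0$, the point $x^*$ is a zero of $f$ at which $\rho$ is active. Finally, $k_\rho=P_\rho t$ on $\overline S$, so Proposition 1 applies to $\psi:=P_\rho^{-1}h_\rho$. Together with (6) and the positivity of $h$ on $S$, it gives (ii). ∎

## 4 Complementarity problems

We record two direct consequences of Theorem 1.

### 4.1 The nonlinear complementarity problem

The problem NCP$(\phi)$ is the equation $f(x):=x\wedge\phi(x)=0$. A solution is nondegenerate if $x+\phi(x)>0$.

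**Theorem 2** *Let $\phi$ be analytic near the closure of a bounded open set $\Omega$, and suppose that $d=\deg(f,\Omega,0)$ is defined and nonzero. If $d\cdot\det\phi'(x)_{\alpha\alpha}\le0$ for all $x\in\Omega$ and all $\alpha$ of odd cardinality, then NCP$(\phi)$ has a nondegenerate solution in $\Omega$.*

**Proof.** A selection corresponds to the set $\alpha$ of indexes at which $\phi_i$ is chosen, and its Jacobian determinant is $\det\phi'(x)_{\alpha\alpha}$. If two sets differ in an odd number of elements, one of them has odd cardinality. So (i) and (ii) of Theorem 1 cannot both hold. ∎

### 4.2 The vertical, horizontal, and mixed linear complementarity problems

When they have as many equations as unknowns, these problems are of the form (1) with $h$ affine. The matrices $h'_\sigma$ are then constant, and the zero set is a finite union of polyhedral sets. The *index* of a bounded connected component is the degree of $f$ on a small neighborhood of it. Theorem 1 immediately gives the following.

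**Theorem 3** *Let $h$ be affine, and suppose that $\det h_\sigma'\cdot\det h'_\tau\le0$ whenever $\sigma$ and $\tau$ differ in an odd number of places. Then every bounded component of the zero set of $f$ with nonzero index contains a $g$-nondegenerate zero.*

## 5 The variational inequality problem

On a polytope, the condition on the degree holds automatically. Let $\mathcal K=\{x:Ax\ge b\}$ be bounded, with $Ax^\circ>b$ for some $x^\circ$.

Let $\mathcal L$ be the family of subspaces $\ker A_\alpha$, where $\alpha$ is any set of constraints (possibly empty) that are all binding at some one point of $\mathcal K$. For a simple polytope described without redundancy, these are the subspaces parallel to the faces. For a subspace $L$, put $\det_LM:=\det(B^tMB)$, where the columns of $B$ form an orthonormal basis of $L$. This number is $1$ when $L=\{0\}$.

**Theorem 4** *Let $\mathcal K$ be as above, and let $\phi$ be analytic near $\mathcal K$. Suppose that $\det_L\phi'(x)\le0$ for all $x\in\mathcal K$ and all $L\in\mathcal L$ of odd dimension. Then VI$(\phi,\mathcal K)$ has a nondegenerate solution.*

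**Proof.** The function

$$f(x,y):=\begin{bmatrix}\phi(x)-A^ty\\ y\wedge(Ax-b)\end{bmatrix}$$

has the form (1) with $h$ analytic. To compute its degree, replace $\phi$ by $\phi^s(x):=(1-s)\phi(x)+s(x-x^\circ)$, where $0\le s\le1$. At any zero, we have $x\in\mathcal K$, $y\ge0$, and

$$\langle y,Ax^\circ-b\rangle=\langle\phi^s(x),x^\circ-x\rangle .$$

So all zeros lie in one compact set. Let $\Omega$ be a bounded open neighborhood of this set whose closure lies in the domain of $f$. For $s=1$, the same identity shows that $(x^\circ,0)$ is the only zero. Near this point the function equals $(x-x^\circ-A^ty,\ y)$, which has determinant one. Thus $\deg(f,\Omega,0)=1$.

A selection corresponds to the set $\alpha$ of indexes at which $(Ax-b)_i$ is chosen. Its Jacobian determinant is

$$\det\begin{bmatrix}\phi'(x)&-A_\alpha^t\\A_\alpha&0\end{bmatrix}=\det(A_\alpha A_\alpha^t)\cdot{\det}_{L}\,\phi'(x),\qquad L=\ker A_\alpha .$$

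Indeed, both sides vanish if the rows of $A_\alpha$ are dependent. Otherwise, the formula follows by writing the matrix in orthonormal bases of $L$ and $L^\perp$.

Suppose that $f$ has no $g$-nondegenerate zero. Theorem 1 gives two sets of constraints, binding at a common point of $\mathcal K$, whose cardinalities have opposite parity. For each of them, the above determinant is positive at some $x$ with $Ax>b$. Both sets therefore have independent rows, and so one of the two kernels has odd dimension. This contradicts the hypothesis.

Hence $f$ has a zero with $y+Ax-b>0$. At this zero, $\phi(x)$ is a combination with positive coefficients of all the binding rows of $A$. Therefore $-\phi(x)\in\operatorname{ri}\mathcal N_{\mathcal K}(x)$ ([13], Thm. 6.6). ∎

For a box, $\mathcal L$ consists of the coordinate subspaces. After deleting any coordinates that are constant on the box, we get the following.

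**Corollary 1** *Let $\phi$ be analytic near a compact box $\mathcal K$. If no odd minor of $\phi'(x)$ is positive for $x\in\mathcal K$, then VI$(\phi,\mathcal K)$ has a nondegenerate solution.*

**Example.** Let $M$ be skew-symmetric, let $\psi_i,\chi_j$ be arbitrary analytic functions on $\mathbb R$, and put

$$\phi_i(x):=\psi_i\Bigl(\sum_jm_{ij}\chi_j(x_j)\Bigr).$$

The Jacobian is $M$ multiplied on both sides by diagonal matrices, so its odd minors vanish. Although $\phi$ need not be affine or monotone, there is a nondegenerate solution on every compact box.

**Example.** Let $M$ be the adjacency matrix of a finite digraph without directed cycles of odd length. Every permutation of an odd number of elements has a cycle of odd length, so the odd minors of $M$ vanish. Let $x$ be a nondegenerate solution of AVI$(M,0,[0,1]^n)$. Then $x_i=0$ if and only if $(Mx)_i>0$. In other words, a vertex lies outside the support of $x$ exactly when it has an arc into the support. The support is thus a *kernel*, and we recover Richardson's theorem [12].

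We now turn to finite games. A mixed Nash equilibrium is *quasi-strict* if each player gives positive probability to all of that player's pure best replies. The *dependence digraph* has an arc from player $p$ to another player $r$ if the payoff of $p$ depends on the strategy of $r$.

**Corollary 2** *A finite game has a quasi-strict equilibrium under either of the following conditions.*

*(a) Its dependence digraph has no directed cycle of odd length.*

*(b) The payoff of each player $p$ is $\sum_{r\ne p}\langle x^p,A^{pr}x^r\rangle$, and there are nonzero numbers $c_p$, of arbitrary signs, with $c_pA^{pr}+c_r(A^{rp})^t=0$ for all $p\ne r$.*

**Proof.** Eliminate one probability for each player, so that the strategy profiles form a full-dimensional product $\mathcal K$ of simplices. Let $\phi$ consist of the negative gradients of the payoffs with respect to the players' own variables. Then $\phi$ is polynomial, and the nondegenerate solutions of VI$(\phi,\mathcal K)$ are the quasi-strict equilibria.

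Each $L\in\mathcal L$ is a product of subspaces, one for each player, so its basis matrix $B$ can be taken block diagonal. The diagonal blocks of $B^t\phi'(x)B$ vanish, and so does the block $(p,r)$ when there is no arc from $p$ to $r$.

Let $\dim L$ be odd. Under (a), a nonzero term in the expansion of $\det_L\phi'(x)$ would give a closed directed walk of odd length, and hence a directed cycle of odd length. Under (b), the matrix becomes skew-symmetric when its $p$th block row is multiplied by $c_p$ for each $p$. In both cases $\det_L\phi'(x)=0$, and Theorem 4 applies. ∎

**Remark.** For two players, (a) always holds, and we recover Norde's theorem [11]. In the games of Corollary 2, the determinants for odd $\dim L$ vanish, so the sign of the degree plays no role. The proof of Theorem 4 then gives a quasi-strict equilibrium in *every* bounded open set on which $f$ has nonzero degree.

## 6 Necessity of the condition on odd minors

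The main result of this section is the following.

**Theorem 5** *Let $\phi:U\to\mathbb R^n$ be analytic on an open set $U\subseteq\mathbb R^n$. Then the following are equivalent.*

*(a) All odd minors of $\phi'(x)$ vanish for all $x\in U$.*

*(b) For every signature matrix $D$, every $q$, and every compact box $\mathcal K\subset U$, VI$(D\phi+q,\mathcal K)$ has a nondegenerate solution.*

*If $\phi'(x)$ is a $\mathbf P_0$-matrix for all $x\in U$, then these are also equivalent to*

*(c) For every $q$ and every compact box $\mathcal K\subset U$, VI$(\phi+q,\mathcal K)$ has a nondegenerate solution.*

Corollary 1 gives $(a)\Rightarrow(b)$, and $(b)\Rightarrow(c)$ is trivial. The remaining implications follow from the next proposition, which does not need analyticity.

**Proposition 2** *Let $\phi:U\to\mathbb R^n$ be $C^1$, and suppose that some odd minor of $\phi'$ is nonzero at some point. Then there exist a signature matrix $D$, a vector $q$, and a compact box $\mathcal K\subset U$ with nonempty interior such that VI$(D\phi+q,\mathcal K)$ has no nondegenerate solution. If $\phi'$ is everywhere a $\mathbf P_0$-matrix, one can take $D=I$.*

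**Proof.** We use induction on $n$. The case $n=1$ falls under Case (1) below.

Suppose first that $\det\phi'(c)_{\alpha\alpha}\neq0$ for some $c\in U$ and some proper subset $\alpha$ of odd cardinality. Apply the induction hypothesis to $x_\alpha\mapsto\phi_\alpha(x_\alpha,c_{\bar\alpha})$. For $j\notin\alpha$, take $\mathcal K_j=[c_j,c_j+\eta]$ with $\eta>0$ small, take $D_{jj}=1$, and take $q_j$ so large that $\phi_j+q_j>0$ on $\mathcal K$. Every solution then has $x_{\bar\alpha}=c_{\bar\alpha}$, and so is degenerate.

We may therefore assume that all proper odd minors vanish identically, that $n$ is odd, and that $\det\phi'$ is nonzero somewhere. By shrinking $U$ finitely many times, we may assume that $U$ is an open box on which $\det\phi'\ne0$, and on which each entry of $\phi'$ is either identically zero or nowhere zero.

Draw an arc $i\to j$ when $\partial\phi_i/\partial x_j\ne0$, allowing loops. Since $\det\phi'\neq0$, there is a directed cycle. Let $\beta$ be the vertex set of a shortest one, let $i^+$ be the successor of $i$ on it, and let $s_i$ be the sign of $\partial\phi_i/\partial x_{i^+}$. There are no other arcs within $\beta$, so

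$$\operatorname{sgn}\det\phi'_{\beta\beta}=(-1)^{|\beta|-1}\prod_{i\in\beta}s_i .$$

By changing the sign of one component of $\phi$, we may assume that this number is $1$. No change is needed in the $\mathbf P_0$ case. Fix $c\in U$ and put $q_\beta:=-\phi_\beta(c)$.

*Case (1): $\beta=\{1,\dots,n\}$.* Here $\prod s_i=1$, so there are signs $\varepsilon_i=\pm1$ with $\varepsilon_i\varepsilon_{i^+}=s_i$. Put

$$z_i:=\varepsilon_i(x_i-c_i),\qquad w_i:=\varepsilon_i(\phi_i(x)+q_i),$$

and let $\mathcal K$ be given by $0\le z_i\le\eta$ for all $i$, with $\eta>0$ small. Then $\operatorname{sgn}w_i=\operatorname{sgn}z_{i^+}$. At a nondegenerate solution, $z_i=0$ if and only if $w_i>0$, that is, if and only if $z_{i^+}>0$. Zero and positive values cannot alternate around a cycle of odd length, so there is no such solution.

*Case (2): $\beta$ is a proper subset.* Then $|\beta|$ is even and $\prod s_i=-1$. Choose a compact box $\mathcal K_\beta$ in the corresponding factor of $U$, with $c_\beta$ in its interior. The implicit function theorem gives an open neighborhood $V$ of $c_{\bar\beta}$ and a $C^1$ function $\xi:V\to\operatorname{int}\mathcal K_\beta$ such that $\phi_\beta(\xi(z),z)+q_\beta=0$.

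Let $x=(x_\beta,z)\in\mathcal K_\beta\times V$ satisfy the conditions of the variational inequality in the coordinates $\beta$, and put $\delta:=x_\beta-\xi(z)$. For $i\in\beta$,

$$\operatorname{sgn}(\phi_i(x)+q_i)=s_i\operatorname{sgn}\delta_{i^+}.$$

If $\delta_{i^+}\ne0$, this forces $x_i$ to an endpoint of $\mathcal K_i$, with $\operatorname{sgn}\delta_i=-s_i\operatorname{sgn}\delta_{i^+}$. Going around the cycle, we would get $\prod(-s_i)=1$, which is false. Hence $x_\beta=\xi(z)$.

Now let $\chi(z):=\phi_{\bar\beta}(\xi(z),z)$. Its Jacobian is the Schur complement of $\phi'_{\beta\beta}$ in $\phi'$. Its principal minors are the quotients

$$\det\phi'_{\beta\cup\alpha,\,\beta\cup\alpha}\big/\det\phi'_{\beta\beta},\qquad\alpha\subseteq\bar\beta .$$

So $\chi'$ is nonsingular and of odd order, and it is a $\mathbf P_0$-matrix if $\phi'$ is. The induction hypothesis, applied to $\chi$, supplies the remaining signs, the vector $q_{\bar\beta}$, and a box $\mathcal K_{\bar\beta}\subset V$. A nondegenerate solution on $\mathcal K_\beta\times\mathcal K_{\bar\beta}$ would have the form $(\xi(z),z)$, with $z$ a nondegenerate solution of the problem for $\chi$. Thus there is none. ∎

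**Example.** Without the $\mathbf P_0$ assumption, (c) does not imply (a). Let $M$ be the $3\times3$ matrix with zero diagonal and all other entries equal to one, so that $\det M=2$. The function $\frac12\langle Mx,x\rangle+\langle q,x\rangle$ is affine in each variable separately. Among its minimizers on a compact box, take one with the largest number of interior coordinates. It is a nondegenerate solution, since a degenerate coordinate could be moved into the interior without changing the value.

## 7 Matrices with the Goldman–Tucker property

On unbounded boxes, the vanishing of the odd minors is not enough. For example, if $Mx=(-x_2,0)$, then every solution of LCP$(M,0)$ has $x_2=(Mx)_2=0$. In this section we determine what else is needed.

**Definition 2** *A matrix $M$ has the Goldman–Tucker property if, for every box $\mathcal K$ and every $q$, AVI$(M,q,\mathcal K)$ has a nondegenerate solution whenever it has a solution.*

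When $M_{\alpha\alpha}$ is nonsingular, exchanging $x_k$ and $w_k$ for $k\in\alpha$ turns the system $w=Mx$ into an equivalent system $v=Nz$. The matrix $N$ is a *principal pivotal transform* of $M$; we allow $\alpha=\emptyset$. A transform of a transform is again a transform of $M$, and $z*v=x*w$; see [4].

**Theorem 6** *For $M\in\mathbb R^{n\times n}$, the following are equivalent.*

*(a) $M$ has the Goldman–Tucker property.*

*(b) Every principal pivotal transform $N$ of $M$ satisfies $\operatorname{sgn}n_{ij}=-\operatorname{sgn}n_{ji}$ for all $i,j$.*

*(c) For every $x$, the vector $x*Mx$ is zero or has entries of both signs.*

*(d) $M$ is column sufficient and its odd minors vanish.*

The implication $(b)\Rightarrow(c)$ can also be deduced from the characterization of sufficient matrices by Cottle and Guu [3]. We give a direct argument.

**Proof.** $(a)\Rightarrow(b)$. Let $N$ be the transform corresponding to $\alpha$. Fix an index set $J$ and signs $\varepsilon_k=\pm1$ for $k\in J$. Define a box by

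$$\mathcal K_k=\varepsilon_k\mathbb R_+\ \ (k\in J),\qquad\mathcal K_k=\mathbb R\ \ (k\in\alpha\setminus J),\qquad\mathcal K_k=\{0\}\ \ (k\notin\alpha\cup J).$$

The origin solves AVI$(M,0,\mathcal K)$, so there is a nondegenerate solution. In the variables $v=Nz$, it satisfies $z_k=0$ for $k\notin J$. For $k\in J$, the numbers $\varepsilon_kz_k$ and $\varepsilon_kv_k$ are nonnegative, and exactly one of them is positive.

Taking $J=\{i\}$ gives $n_{ii}=0$ for every $i$. If (b) fails, there are therefore $i\neq j$ with $n_{ij}\ne0$ and $n_{ij}n_{ji}\ge0$. Take $J=\{i,j\}$ and signs with $\varepsilon_i\varepsilon_jn_{ij}<0$. Then

$$0\le\varepsilon_iv_i=(\varepsilon_i\varepsilon_jn_{ij})(\varepsilon_jz_j),\qquad0\le\varepsilon_jv_j=(\varepsilon_i\varepsilon_jn_{ji})(\varepsilon_iz_i)\le0 .$$

These relations give $z_j=v_j=0$, a contradiction.

$(b)\Rightarrow(c)$. Suppose that (c) fails. Then, for some $\varepsilon=\pm1$, there are pairs $(N,z)$, with $N$ a transform of $M$, for which $p:=\varepsilon\,z*Nz$ is nonnegative and nonzero. Choose a pair for which the support $T$ of $p$ is smallest and, subject to this, the support of $z$ is smallest. Fix $j\in T$.

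We claim that $z_kn_{kj}=0$ for $k\notin T$. Otherwise $(Nz)_k=0$, and by (b) the principal submatrix of $N$ on $\{j,k\}$ is nonsingular. Pivoting on it preserves $p$, replaces $z_j$ by $(Nz)_j\ne0$, and replaces $z_k$ by zero. This reduces the support of $z$, and the claim follows.

Now replace $z_j$ by $(1-s)z_j$, where $0\le s\le1$. Since $n_{jj}=0$, the vector $p$ becomes $p(s)$, with

$$p_j(s)=(1-s)p_j,\qquad p_k(s)=p_k-s\,\varepsilon z_kn_{kj}z_j\quad(k\ne j).$$

By the claim, $p(s)$ vanishes outside $T$. Consider the first $s$ at which an entry indexed by $T$ vanishes. The minimality of $T$ gives $p(s)=0$, and so $s=1$. Thus $\varepsilon z_kn_{kj}z_j=p_k\ge0$ for all $k\neq j$. By (b), $\varepsilon z_jn_{jk}z_k\le0$ for all $k$. Summing over $k$ gives $p_j\le0$, a contradiction.

$(c)\Rightarrow(d)$. Column sufficiency is immediate. A nonsingular principal submatrix of odd order has a real eigenvalue $\lambda\neq0$. A corresponding eigenvector, extended by zeros, would satisfy $x*Mx=\lambda\,x*x$, contrary to (c).

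$(d)\Rightarrow(a)$. Let $x^*$ solve AVI$(M,q,\mathcal K)$, and put $\mathcal K':=\mathcal K\cap(x^*+[-1,1]^n)$. By Corollary 1, AVI$(M,q,\mathcal K')$ has a nondegenerate solution $x'$. Put $w^*:=Mx^*+q$, $w':=Mx'+q$, and $\delta:=x'-x^*$. Then $w^*_i\delta_i\ge0\ge w_i'\delta_i$ for each $i$, so $\delta*M\delta\le0$. Column sufficiency gives

$$w_i^*\delta_i=w'_i\delta_i=0\quad\text{for all }i.$$

Let $\bar x:=(x^*+x')/2$ and $\bar w:=M\bar x+q$. If $\delta_i\neq0$, then $\bar x_i$ is interior to $\mathcal K_i$ and $\bar w_i=0$. If $\delta_i=0$, then $\mathcal K_i$ and $\mathcal K_i'$ have the same normal cone at $\bar x_i=x_i^*$. This cone contains $-w_i^*$, and its relative interior contains $-w_i'$ and hence $-\bar w_i$. Therefore $\bar x$ is a nondegenerate solution of AVI$(M,q,\mathcal K)$. ∎

For a skew-symmetric matrix, the entries of $x*Mx$ add up to zero. So (c) holds, and we recover the Goldman–Tucker theorem. The next example shows that the class does not reduce to diagonal scalings of skew-symmetric matrices.

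**Example.** Let

$$M=\begin{bmatrix}0&A\\-B^t&0\end{bmatrix},\qquad A=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}3&1\\1&1\end{bmatrix}.$$

The lines $2v_1+v_2=0$ and $3v_1+v_2=0$ pass through the same sectors formed by the axes and the line $v_1+v_2=0$. Hence, for every $v$, there is a $v'$ such that $(v',Bv')$ has the same signs as $(v,Av)$. For $x=(u,v)$, the vector $x*Mx$ then has the same signs as $(u*Bv',\,-v'*B^tu)$, whose entries add up to zero. So (c) holds. On the other hand, if a scaling of the rows and columns by nonzero numbers made $M$ skew-symmetric, the ratios $a_{11}a_{22}/(a_{12}a_{21})=2$ and $b_{11}b_{22}/(b_{12}b_{21})=3$ would be equal.

## 8 Miscellaneous remarks

The odd minors of $M$ vanish exactly when $M$ and $-M$ have the same corresponding principal minors. Chatterjee, Ghosh, Gurjar, and Raj ([2], Thm. 1.2) show that equality of all corresponding principal minors of two matrices can be tested in deterministic polynomial time. Hence, for affine $\phi$ with rational data, condition (b) of Theorem 5 can be decided in polynomial time.

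The same observation explains why skew-symmetric problems and two-player games are the two classical cases. A *cut* of $M$ is a set $\alpha$ with $2\le|\alpha|\le n-2$ such that $M_{\alpha\bar\alpha}$ and $M_{\bar\alpha\alpha}$ both have rank at most one. Loewy [9] proved that if $n\ge4$, $M$ is irreducible and has no cut, and $N$ has the same corresponding principal minors as $M$, then $N$ or $N^t$ equals $DMD^{-1}$ for some nonsingular diagonal matrix $D$.

**Corollary 3** *Let $M$ be irreducible, of order $n\ge4$, and without cuts. Then $\phi(x)=Mx$ satisfies condition (b) of Theorem 5 if and only if at least one of the following holds.*

*(i) $DM$ is skew-symmetric for some nonsingular diagonal matrix $D$.*

*(ii) There is an index set $\alpha$ with $M_{\alpha\alpha}=0$ and $M_{\bar\alpha\bar\alpha}=0$.*

**Proof.** Each of (i) and (ii) makes the odd minors vanish. Conversely, suppose that they vanish, and apply Loewy's theorem with $N=-M$. If $-M^t=DMD^{-1}$, we have (i). If $-M=DMD^{-1}$, then $m_{ij}\ne0$ implies $D_{ii}=-D_{jj}$, and (ii) holds with $\alpha=\{i:D_{ii}>0\}$. Theorem 5 completes the proof. ∎

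We close with two questions that we have not settled. First, analyticity was used only to obtain a triangulation, so the results stated for analytic functions also hold for $C^1$ semialgebraic functions. We do not know whether Corollary 1 holds for every $C^1$ function. Second, the example in Section 6 shows that the condition in Corollary 1 is not necessary when the signs of the components are fixed. Outside the class $\mathbf P_0$, we have no characterization of the matrices satisfying condition (c) of Theorem 5.
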